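\documentclass[10pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\DeclareMathOperator*{\argmax}{arg\,max}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A short proof of accelerated convergence\\ on slowly time-varying graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the convergence bound of Rogozin, Uribe, Gasnikov, Malkovsky and Nedi\'c for the distributed Nesterov method on a changing network. We treat a change of the graph as a change of the norm, with the dual objective held fixed. After $N$ steps and $m$ changes, the dual residual is at most $\frac{L+\mu}{2}R^2\chi^m(1-1/\sqrt\kappa)^N$, where $\kappa=L/\mu$ is the condition number of the dual problem and $\chi\le\kappa$ is that of the network. The original bound has $\kappa^m$ in place of $\chi^m$, and its proof needs a common minimizer of the dual functions. The iteration count printed in the original theorem does not follow from that bound, and we show by an example that it is false. We prove it up to absolute constants for the whole stated range of change frequencies, and exactly as printed when that range is divided by ten.
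\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{hen} the data of a learning or estimation problem are spread over $n$ machines, the machines have to solve
\begin{equation}\label{eq:problem}
\sum_{i=1}^n\varphi_i(y)\longrightarrow\min_{y\in\RR^d},
\end{equation}
where only agent $i$ knows $\varphi_i$ and messages travel along the edges of a graph. Links fail and recover, so the graph may change during the computation. It is then natural to ask how many changes an accelerated method can tolerate.

For smooth and strongly convex functions on a fixed graph, the optimal number of communication rounds grows as the square root of the network condition number \cite{scaman}. Under arbitrary changes it grows linearly \cite{kovalev,adom}, even if only two edges change at each step \cite{metelev2}. Rogozin et al.\ \cite{rogozin} studied the intermediate case in which the changes are arbitrary but rare, using Nesterov's method on the dual problem. Later work retains acceleration with other algorithms, when the graphs share a connected subgraph \cite{metelev1}, or when the changes are small or are detected and well separated \cite{wave}.

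This paper concerns the main result of \cite{rogozin}, Theorem IV.4. Let $\kappa=L/\mu$ be the condition number of the dual problem and $R$ the initial distance to its solution. The theorem considers $N$ steps with at most $\alpha N$ changes, where $\alpha<1/(\sqrt\kappa\log\kappa)$. Its proof arrives at the bound
\begin{equation}\label{eq:their_bound}
\Delta\exp\big(-N(1/\sqrt\kappa-\alpha\log\kappa)\big),\qquad \Delta=\frac{L+\mu}{2}R^2,
\end{equation}
on the dual residual. Its statement asserts that the residual is at most $\eps$ once
\begin{equation}\label{eq:their_count}
N\ge(\sqrt\kappa+\alpha\log\kappa)\log(\Delta/\eps).
\end{equation}
The proof extends a potential computation of Bansal and Gupta \cite{bansal} to a sequence of objective functions. The same computation is used for non-increasing sequences in \cite[Appendix D]{metelev1}. We know of no other proof.

Our main contribution is a proof of a stronger form of \eqref{eq:their_bound} that needs only the basic inequality for a gradient step and a comparison of two norms. It consists of Section~\ref{subsec:basic} and Lemma~\ref{lem:norms}. The count \eqref{eq:their_count} cannot be proved as printed, because it fails on an example with $100$ agents and one change. Only its constants are wrong, however. A second use of the same inequality shows that $5\sqrt\kappa\log(9\Delta/\eps)$ steps suffice for every $\alpha<1/(\sqrt\kappa\log\kappa)$, and that \eqref{eq:their_count} itself suffices for $\alpha\le1/(10\sqrt\kappa\log\kappa)$. Neither fact follows from \eqref{eq:their_bound}.

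Section~\ref{sec:problem} sets up the dual problem. Section~\ref{sec:analysis} analyzes Nesterov's method under a changing norm, and Section~\ref{sec:main} applies the analysis to networks. Section~\ref{sec:discussion} compares the proof with earlier ones and credits its ingredients. Section~\ref{sec:example} gives the counterexample, and Section~\ref{sec:conclusion} concludes.

\section{Problem statement}\label{sec:problem}

\subsection{Preliminaries}

A differentiable function $h$ on a Euclidean space is $\sigma$-strongly convex and $M$-smooth, where $0\le\sigma\le M$, if
\[
\frac\sigma2\|u-x\|^2\le h(u)-h(x)-\langle\nabla h(x),u-x\rangle\le\frac M2\|u-x\|^2\qquad\text{for all }u,x.
\]
The gradient depends on the inner product, but the middle expression does not. On $\RR^{d\times n}$ we write $\langle\cdot,\cdot\rangle_F$ and $\|\cdot\|_F$ for the Frobenius inner product and norm. Logarithms are natural.

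For $Y=[y^1,\dots,y^n]\in\RR^{d\times n}$ put $\Phi(Y)=\sum_i\varphi_i(y^i)$. We assume that $\Phi$ is $\mu_\Phi$-strongly convex and $L_\Phi$-smooth in $\|\cdot\|_F$, with $\mu_\Phi>0$. We quote one textbook fact \cite[Propositions 11.3 and 12.60]{rockafellar}: the conjugate $\Phi^*(Z)=\max_Y[\langle Z,Y\rangle_F-\Phi(Y)]$ is $(1/L_\Phi)$-strongly convex and $(1/\mu_\Phi)$-smooth, and $\nabla\Phi^*(Z)$ is the maximizing $Y$.

\subsection{The dual problem on a sequence of graphs}

Let $\GG_0,\dots,\GG_N$ be connected undirected graphs on $n\ge2$ nodes, possibly with positive edge weights, and let $W_k$ be the Laplacian of $\GG_k$. A \emph{change} is an index $k$ with $W_{k+1}\ne W_k$. Let all nonzero eigenvalues of all the $W_k$ lie in $[\lambda_{\min},\lambda_{\max}]$, with $\lambda_{\min}>0$. In \cite{rogozin} these endpoints are written $\sqrt{\theta_{\min}}$ and $\sqrt{\theta_{\max}}$. Put
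\[
\chi=\frac{\lambda_{\max}}{\lambda_{\min}},\qquad L=\frac{\lambda_{\max}}{\mu_\Phi},\qquad\mu=\frac{\lambda_{\min}}{L_\Phi},\qquad\kappa=\frac L\mu=\frac{L_\Phi}{\mu_\Phi}\,\chi\ge\chi .
\]

Problem \eqref{eq:problem} amounts to minimizing $\Phi(Y)$ subject to $Y\sqrt{W_k}=0$, and the corresponding dual function is $f_k(X)=\Phi^*(-X\sqrt{W_k})$. Since $\GG_k$ is connected, the map $X\mapsto -X\sqrt{W_k}$ has image
\[
\HH=\{Z\in\RR^{d\times n}:\ Z\mathbf 1=0\}
\]
for every $k$. Thus each dual problem is a parametrization of one problem, $\min_{Z\in\HH}\Phi^*(Z)$. We denote its unique solution by $Z^*$ and its value by $f^*$.

\section{Analysis of Nesterov's method with time-varying norms}\label{sec:analysis}

In this section the objective is fixed and the inner product varies. We write
\[
s=1/\sqrt\kappa,\qquad r=1-s.
\]

\begin{assumption}\label{as:norms}
A finite-dimensional space carries Euclidean norms $\|\cdot\|_0,\dots,\|\cdot\|_N$ and a differentiable function $g\ge0$ with $g(0)=0$, such that:
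\begin{itemize}
\item $g$ is $s^2$-strongly convex and $1$-smooth in each norm;
\item $\|\cdot\|_{k+1}^2\le\chi\|\cdot\|_k^2$ for all $k<N$, where $1\le\chi\le\kappa$, and the two norms differ for at most $m$ indices $k$.
\end{itemize}
\end{assumption}

Let $\nabla_k$ denote the gradient in the $k$-th inner product. Nesterov's method starts from $y_{-1}=y_0$ and sets
\begin{equation}\label{eq:nesterov}
x_k=y_k+\frac{1-s}{1+s}(y_k-y_{k-1})=\frac{2y_k-ry_{k-1}}{1+s},\qquad y_{k+1}=x_k-\nabla_kg(x_k).
\end{equation}

\subsection{The basic rate}\label{subsec:basic}

\begin{theorem}\label{th:basic}
Under Assumption~\ref{as:norms}, the iterates \eqref{eq:nesterov} satisfy
\[
2g(y_N)\le(1+s^2)\|y_0\|_0^2\;\chi^m r^N .
\]
\end{theorem}

The proof uses the following standard inequality.

\begin{lemma}\label{lem:step}
Let $h$ be $\sigma$-strongly convex and $1$-smooth, and let $x^+=x-\nabla h(x)$. Then for every $u$,
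\[
2h(x^+)+\|x^+-u\|^2\le2h(u)+(1-\sigma)\|x-u\|^2 .
\]
\end{lemma}

\begin{proof}
Smoothness gives $2h(x^+)\le2h(x)-\|\nabla h(x)\|^2$. Expanding $\|x^+-u\|^2$, we see that the left side is at most $2h(x)+2\langle\nabla h(x),u-x\rangle+\|x-u\|^2$. Now apply strong convexity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:basic}]
Put $p_k=y_k-ry_{k-1}$ and $E_k=2g(y_k)+\|p_k\|_k^2$. By \eqref{eq:nesterov}, the vector $x_k-ry_k=(p_k+s\cdot sy_k)/(1+s)$ is a convex combination of $p_k$ and $sy_k$. Convexity of $\|\cdot\|_k^2$, and strong convexity of $g$ between $0$ and $y_k$, give
\[
(1-s^2)\|x_k-ry_k\|_k^2\le r\|p_k\|_k^2+rs^3\|y_k\|_k^2,\qquad 2g(ry_k)\le2rg(y_k)-rs^3\|y_k\|_k^2 .
\]
Adding these and applying Lemma~\ref{lem:step} with $u=ry_k$, we get
\begin{equation}\label{eq:contraction}
2g(y_{k+1})+\|p_{k+1}\|_k^2\le rE_k .
\end{equation}
The left side equals $E_{k+1}$ if the norm does not change, and is at least $E_{k+1}/\chi$ if it does. Hence $2g(y_N)\le E_N\le\chi^mr^NE_0$. Finally, $E_0=2g(y_0)+s^2\|y_0\|_0^2\le(1+s^2)\|y_0\|_0^2$ by smoothness at the minimizer $0$.
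\end{proof}

\begin{remark}
The same lines prove the auxiliary result \cite[Theorem III.3]{rogozin}, where the norm is fixed and the objective varies. After translation and scaling, the objectives $g_k$ are $s^2$-strongly convex and $1$-smooth, with $\min g_k=g_k(0)=0$. Then $g_{k+1}\le\frac12\|\cdot\|^2\le\kappa g_k$, so a change multiplies $2g_k(y)+\|p\|^2$ by at most $\kappa$.
\end{remark}

\subsection{A faster rate}\label{subsec:faster}

When $\chi=\kappa$ and $m$ approaches $sN/\log\kappa$, the factor $\chi^m$ cancels the decay $e^{-sN}$. The next bound leaves room for this factor. It is used only for the iteration counts that go beyond \eqref{eq:their_bound}.

\begin{theorem}\label{th:faster}
Under Assumption~\ref{as:norms}, the iterates \eqref{eq:nesterov} satisfy
\[
2g(y_N)\le\min\{9,\kappa\}\,(1+s^2)\|y_0\|_0^2\;\kappa^me^{-6sN/5}.
\]
\end{theorem}

\begin{proof}
If $\kappa<9$, then $-\log r\ge s(1+s/2+s^2/3)\ge6s/5$, and Theorem~\ref{th:basic} gives the claim. So let $\kappa\ge9$. Put
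\[
h_k=\frac{g-\frac{s^2}2\|\cdot\|_k^2}{1-s^2},\qquad v_k=\frac{y_k}{1-s^2}.
\]
The function $h_k$ is convex, nonnegative and $1$-smooth in $\|\cdot\|_k$, with $h_k(0)=0$. The method \eqref{eq:nesterov} becomes
\[
x_k=2rv_k-r^2v_{k-1},\qquad v_{k+1}=x_k-\nabla_kh_k(x_k).
\]
Let $q=r^{1/5}$, $\delta=1-q$ and $\rho=qr$, so that $s/5\le\delta\le s$ and $\rho\le e^{-6s/5}$. Define
\[
w_k=v_k-\rho v_{k-1},\qquad P_k=2h_k+s\delta\|\cdot\|_k^2,\qquad F_k=P_k(v_k)+q\|w_k\|_k^2 .
\]

\emph{One step.} We have $x_k-\rho v_k=(r/q)(w_k-\delta^2v_k)$ and $(r/q)^2=\rho q^2$. Since $q+\delta=1$, convexity gives $\|w_k-\delta^2v_k\|_k^2\le\|w_k\|_k^2/q+\delta^3\|v_k\|_k^2$. Apply Lemma~\ref{lem:step} to $h_k$ with $\sigma=0$ and $u=\rho v_k$. Using $h_k(\rho v_k)\le\rho h_k(v_k)$ and $q^2\delta\le s$, we obtain
\[
2h_k(v_{k+1})+\|w_{k+1}\|_k^2\le\rho\big(2h_k(v_k)+q\|w_k\|_k^2+s\delta^2\|v_k\|_k^2\big).
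\]
Convexity applied to $v_{k+1}=r(qv_k)+s(w_{k+1}/s)$ gives
\[
s\delta\|v_{k+1}\|_k^2-\delta\|w_{k+1}\|_k^2\le\rho\,qs\delta\|v_k\|_k^2 .
\]
The sum of these two inequalities is $P_k(v_{k+1})+q\|w_{k+1}\|_k^2\le\rho F_k$.

\emph{A change.} From $2g=2(1-s^2)h_k+s^2\|\cdot\|_k^2$ we read off $\frac89P_k\le2g\le5P_k$ for every $k$. Thus $P_{k+1}\le\frac{45}8P_k\le\kappa P_k$. Also $\|\cdot\|_{k+1}^2\le\kappa\|\cdot\|_k^2$, so $F_N\le\kappa^m\rho^NF_0$.

\emph{The endpoints.} Since $w_0=(1-\rho)v_0$ and $1-\rho\le s+\delta\le2s$, we have $F_0\le(1+5s^2)\|v_0\|_0^2$. By convexity of $g$,
\[
2g(y_N)\le2(1-s^2)g(v_N)\le5(1-s^2)F_N\le\frac{5(1+5s^2)}{1-s^2}\,\kappa^m\rho^N\|y_0\|_0^2 .
\]
The fraction is at most $35/4<9$, because $s^2\le1/9$.
\end{proof}

\section{The distributed method over time-varying graphs}\label{sec:main}

We now attach a norm to each graph. Let $W_k^\dagger$ be the pseudoinverse of $W_k$. For $U,V\in\HH$ define
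\begin{equation}\label{eq:norms}
\langle U,V\rangle_k=L\langle UW_k^\dagger,V\rangle_F,\qquad g(U)=\Phi^*(Z^*+U)-f^* .
\end{equation}

\begin{lemma}\label{lem:norms}
If the graph sequence has $m$ changes, then \eqref{eq:norms} satisfies Assumption~\ref{as:norms}, and
\[
\nabla_kg(U)=\tfrac1L\nabla\Phi^*(Z^*+U)\,W_k .
\]
\end{lemma}

\begin{proof}
Clearly $g\ge0=g(0)$. On $\HH$ the eigenvalues of $U\mapsto UW_k^\dagger$ lie in $[1/\lambda_{\max},1/\lambda_{\min}]$, so
\[
\frac1{\mu_\Phi}\|U\|_F^2\le\|U\|_k^2\le\frac\chi{\mu_\Phi}\|U\|_F^2=\frac\kappa{L_\Phi}\|U\|_F^2 .
\]
Hence any two of the squared norms differ by a factor of at most $\chi$. The same inequalities turn the constants $1/L_\Phi$ and $1/\mu_\Phi$ of $\Phi^*$ into $1/\kappa$ and $1$ in the norm $\|\cdot\|_k$. Finally, for $G\in\RR^{d\times n}$ we have $GW_k/L\in\HH$ and $\langle GW_k/L,V\rangle_k=\langle G,V\rangle_F$ for all $V\in\HH$. This gives the gradient.
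\end{proof}

\subsection{The algorithm and its convergence}

The distributed Nesterov method \cite[Algorithm 1]{rogozin} starts from $\tilde Z_0=Z_0=-X_0\sqrt{W_0}$, where $X_0$ is an initial dual point, for instance $0$. For $k=0,\dots,N-1$ it computes
\begin{equation}\label{eq:algorithm}
\tilde Z_{k+1}=Z_k-\frac1L\nabla\Phi^*(Z_k)W_k,\qquad Z_{k+1}=\tilde Z_{k+1}+\frac{\sqrt\kappa-1}{\sqrt\kappa+1}(\tilde Z_{k+1}-\tilde Z_k).
\end{equation}
Agent $i$ holds the $i$-th column $z$ of $Z_k$. It finds the $i$-th column of $\nabla\Phi^*(Z_k)$ as $\argmax_y[\langle z,y\rangle-\varphi_i(y)]$ and sends it to its neighbors. The last graph $\GG_N$ is not used and may be taken equal to $\GG_{N-1}$. We put $R=\|X_0-X^*\|_F$, where $X^*$ is any minimizer of $f_0$, and $\Delta=(L+\mu)R^2/2$.

\begin{remark}
We have corrected two misprints in \cite[Theorem IV.4]{rogozin}. The ratio $\theta_{\max}/\theta_{\min}$ is inverted in the definition of $\kappa$ there, although the proof uses $\kappa=L/\mu$. The residual is written with $\Phi^*(-Z)$, whereas the algorithm uses the opposite sign for $Z$; we follow the algorithm.
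\end{remark}

\begin{theorem}\label{th:main}
Let $\Phi$ be $\mu_\Phi$-strongly convex and $L_\Phi$-smooth, and let $\GG_0,\dots,\GG_N$ be connected undirected graphs with $m$ changes. Then the output of \eqref{eq:algorithm} satisfies
\begin{align}
\Phi^*(\tilde Z_N)-f^*&\le\Delta\,\chi^m(1-1/\sqrt\kappa)^N,\label{eq:main1}\\
\Phi^*(\tilde Z_N)-f^*&\le\min\{9,\kappa\}\,\Delta\,\kappa^m\exp\big(-6N/(5\sqrt\kappa)\big).\label{eq:main2}
\end{align}
Suppose that $m\le\alpha N$, where $\alpha>0$ and $a:=\alpha\sqrt\kappa\log\kappa<1$. Then the residual is bounded by \eqref{eq:their_bound}, and it is at most a given $\eps>0$ in each of the following cases:
\begin{itemize}
\item[(i)] $N\ge(1-a)^{-1}\sqrt\kappa\,\log(\Delta/\eps)$;
\item[(ii)] $N\ge5\sqrt\kappa\,\log(9\Delta/\eps)$;
\item[(iii)] $a\le1/10$ and $N\ge\sqrt\kappa\,\log(\Delta/\eps)$.
\end{itemize}
In particular, \eqref{eq:their_count} is sufficient when $a\le1/10$.
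\end{theorem}

\begin{proof}
By Lemma~\ref{lem:norms}, the points $x_k=Z_k-Z^*$ and $y_k=\tilde Z_k-Z^*$ are the iterates \eqref{eq:nesterov} in $\HH$. We have $y_0=-(X_0-X^*)\sqrt{W_0}$, and $\sqrt{W_0}W_0^\dagger\sqrt{W_0}$ is an orthogonal projection. Thus $\|y_0\|_0^2\le LR^2$, that is, $(1+s^2)\|y_0\|_0^2\le2\Delta$. Theorems~\ref{th:basic} and~\ref{th:faster} now give \eqref{eq:main1} and \eqref{eq:main2}.

If $m\le\alpha N$, then $\chi^m\le\kappa^m\le e^{asN}$. So \eqref{eq:main1} is at most $\Delta e^{-(1-a)sN}$, which is \eqref{eq:their_bound} and gives (i). Likewise \eqref{eq:main2} is at most $9\Delta e^{-sN/5}$, which gives (ii). In case (iii) the residual is at most $\Delta e^{-sN}$. For $m=0$ this follows from \eqref{eq:main1}. For $m\ge1$ it follows from \eqref{eq:main2}, since $\kappa^{m+1}\le\kappa^{2m}\le e^{sN/5}$.
\end{proof}

\section{Discussion and comparison to other proofs}\label{sec:discussion}

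\subsection{Relation to the original proof}

The proof in \cite{rogozin} works in the variable $X$, where the objective $f_k$ changes with the graph. It derives the recurrence of a third sequence, bounds $f_{k+1}-f_k$, and carries this difference through an expansion of the potential (Lemmas III.4--III.6). It then sums the errors by induction on the number of changes. Since $f_k$ is strongly convex only on a subspace, it also needs Theorem II.6 and Lemmas IV.1 and IV.2. In the variable $Z$ there is one strongly convex objective and no error term. The changes enter only in the sentence after \eqref{eq:contraction}.

Working in $Z$ also avoids two difficulties. First, \cite[Assumption II.8]{rogozin} asks for a common minimizer of the $f_k$. The minimizers of $f_k$ are the solutions of $X\sqrt{W_k}=-Z^*$, and for $Z^*\ne0$ these equations need not have a common solution. Second, the substitution $Z=-X\sqrt{W_k}$ turns Nesterov's method in $X$ into \eqref{eq:algorithm} only while $W_k$ stays fixed. Theorem~\ref{th:main} treats \eqref{eq:algorithm} directly and does not use the assumption.

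\subsection{Relation to other analyses of gradient methods}

The ingredients of Theorem~\ref{th:basic} are known. For a fixed norm, \eqref{eq:contraction} is the classical contraction, and we derive it as in the analysis of strongly convex FISTA \cite{chambolle}, \cite[Chapter 10]{beck}. Another concise proof for a fixed norm is given in \cite{liu}. Wu and Lu \cite{wu} treat non-accelerated methods on changing graphs as weighted gradient methods for the fixed problem $\min_\HH\Phi^*$, and this dual problem also underlies \cite{adom}. Paying a fixed factor at each switch between comparable Lyapunov functions is the average dwell-time argument of Hespanha and Morse \cite{hespanha}. Our contribution here is to combine these ideas through the norms \eqref{eq:norms}.

It is also known that Nesterov's method with a fixed norm beats the factor $1-s$. Gannot \cite{gannot} obtained $1-\frac43s+o(s)$, and Pokutta and Stellato \cite{pokutta} proved that $\frac43$ is sharp. Dobson, Sanz-Serna and Zygalakis \cite{dobson} obtain improved rates from potentials that add an indefinite quadratic form to the objective, as $F_k$ does. Subtracting the quadratic from $g$ is the shift used in \cite{zhou}, and the rescaled iterates $v_k$ appear in \cite{pokutta}. Theorem~\ref{th:faster} settles for $\frac65$ in return for an explicit potential that is easy to check and loses at most a factor $\kappa$ at a change.

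\section{A counterexample to the printed iteration count}\label{sec:example}

In the example below, one step on a well-connected graph builds up momentum, which then causes a long overshoot on a poorly connected graph.

\begin{proposition}\label{prop:example}
There is an instance with one change, in which all $f_k$ have a common minimizer, $1\le\alpha N$, $\alpha<1/(\sqrt\kappa\log\kappa)$ and \eqref{eq:their_count} holds, but $\Phi^*(\tilde Z_N)-f^*>10\eps$. The factor $10$ can be replaced by any constant.
\end{proposition}

\begin{proof}
Let $n\ge3$, $d=1$ and $\varphi_i(y)=y^2/2$. Then $\Phi^*(Z)=\|Z\|_F^2/2$ and $f^*=0$, and $X^*=0$ minimizes every $f_k$. Let $\GG_0$ be the complete graph, and let every later graph be the star with center $n$. Their nonzero Laplacian eigenvalues are $1$ and $n$, so $\mu=1$ and $L=\kappa=n$.

The vector $b=(1,-1,0,\dots,0)$ satisfies $bW_0=nb$ and $bW_k=b$ for $k\ge1$. Take $X_0=-b/\sqrt n$, so that $Z_0=b$, $R^2=2/n$ and $\Delta=1+1/n$. By \eqref{eq:algorithm}, $\tilde Z_k=c_kb$, where $c_0=1$, $c_1=0$ and
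\begin{equation}\label{eq:recurrence}
c_{k+1}=2rc_k-r^2c_{k-1}\qquad(k\ge1).
\end{equation}
Hence $c_k=(1-k)r^k$, and the residual is $(N-1)^2r^{2N}$. Choose $N=\lfloor\sqrt\kappa\log\kappa\rfloor+1$ and $\alpha=1/N$. Both conditions on $\alpha$ hold.

For $n=100$ we have $N=47$. With $\eps=0.01$, the right side of \eqref{eq:their_count} is $(10+\frac1{47}\log100)\log101<46.7$. The residual is $46^2\cdot0.9^{94}>0.105$.

For general $n$, choose $\eps$ to give equality in \eqref{eq:their_count}. As $n\to\infty$ we have $\eps\sim\Delta/\kappa\sim1/\kappa$, while $(N-1)^2r^{2N}\sim(\log\kappa)^2/\kappa$. The ratio is unbounded.
\end{proof}

\begin{remark}
The statement in \cite{rogozin} does not say which graph links $X_0$ to $Z_0$. We have used the first, but no other choice saves \eqref{eq:their_count}. Keep the same $\varphi_i$ and let $n\ge8$ be divisible by $4$. For $k\ge1$ let $\GG_k$ consist of two cliques of size $n/2$ joined by a fixed perfect matching; its nonzero eigenvalues are $2$, $n/2$ and $n/2+2$. Let $S$ be the set of endpoints of half of the matching edges, and let $\GG_0$ be the complete graph without the edges inside $S$. Its eigenvalue is $n/2$ on the vectors of $\HH$ supported in $S$, and $n$ on those constant on $S$. Thus $\kappa=n/2$.

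Let $b$ equal $1$ on one clique and $-1$ on the other. Let $Z_0$ equal $b$ on $S$ and $-b$ elsewhere. Then $bW_1=2b$ and $Z_0W_1=(n/2+2)Z_0$. With $X_0\in\HH$ and $X^*=0$, either graph gives $R^2\le2$ and $\Delta\le n+2$. We have $\tilde Z_1=(b+Z_0)/4$, so by \eqref{eq:recurrence} the coefficient of $b$ in $\tilde Z_k$ is $kr^{k-1}/4$. With $N$, $\alpha$ and $\eps$ chosen as above, the residual is at least $nN^2r^{2N-2}/32\ge(\frac1{32}-o(1))\,\eps\,(\log\kappa)^2$.
\end{remark}

\section{Conclusions and open questions}\label{sec:conclusion}

On a changing network, the distributed Nesterov method minimizes one function in a changing norm. Its convergence bound then follows from the classical one-step contraction, at the cost of a factor $\chi$ per change. A second potential shows that $O(\sqrt\kappa\log(1/\eps))$ steps suffice uniformly over $\alpha<1/(\sqrt\kappa\log\kappa)$. This is the order of complexity claimed in \cite{rogozin}, although the explicit count printed there fails. We have not optimized the constants $5$ and $1/10$ in Theorem~\ref{th:main}. By Proposition~\ref{prop:example} neither can be replaced by $1$, and we do not know their best values.

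\end{document}
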